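\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\MSE}{\mathrm{MSE}}
\begin{document}
\title{\bf\Large The Jointly Optimal Set Size, Bandwidth and Kernel in Judgment Post Stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel estimator of a cumulative distribution function (CDF) based on judgment post stratification (JPS) depends on a set size, a bandwidth and a kernel. We minimize its mean square error at a point over all three, in the linear ranking error model, and obtain the asymptotic solution with exact constants. For imperfect ranking of fixed quality, the optimal set size is an explicit multiple of $\sqrt n$ and the optimal kernel is uniform. For perfect ranking, the optimal set size is asymptotic to $5n/(3\log n)$, the optimal kernel is Epanechnikov's, and the mean square error is of order $(\log n/n^2)^{4/5}$. Smoothing then improves the rate of convergence, whereas the bandwidth derived for a fixed set size gives a slower rate than no smoothing at all. We also determine the whole transition between these cases. When the ranking error is of order $n^{-1/3}$, a new family of optimal kernels appears: the density of the kernel is proportional to the mean exit time of a Gaussian random walk from an interval. The uniform and Epanechnikov kernels are the two limits of this family.
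\end{abstract}

\section{Introduction}\label{Sec1}
When measurements are costly and comparisons are cheap, ranks can be used to make estimates more precise. Ranked set sampling (RSS), due to \citet{mcintyre}, uses them to decide which units to measure. Judgment post stratification (JPS), due to \citet{maceachern}, attaches them to a sample already obtained by simple random sampling (SRS). Each of $n$ measured units is compared with $H-1$ fresh unmeasured units, and its rank in this set of size $H$ is recorded. The ranks define $H$ post strata, and the standard estimators give equal weight to the nonempty ones.

The set size plays different roles in the two designs. In balanced RSS with perfect ranking, larger sets give a more precise mean \citep{takahasi}, and the choice of $H$ is a matter of cost \citep{nahhas}. In JPS, a large $H$ leaves the post strata unevenly filled or empty, so there is a trade-off even if ranking is free. \citet{dast} derived the exact variance of the standard estimator. They also computed the best $H$ numerically for the mean, under perfect ranking and for $n\le50$. \citet{frey} and \citet{wang} proposed estimators that cope better with small or empty strata, and \citet{dumbgen} compared several estimators of the cumulative distribution function (CDF) for fixed $H$.

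Smoothing has been studied separately. In SRS, the best bandwidth of a kernel CDF estimator is of order $n^{-1/3}$ and reduces the mean square error (MSE) only at second order \citep{azzalini}. The best nonnegative kernel is uniform \citep{swanepoel,jones}, while for density estimation it is the parabola of \citet{epan}. Kernel CDF estimators for RSS were considered by \citet{gulati} and \citet{eftekharian}. Recently, \citet{azizi} introduced a class of JPS estimators indexed by an arbitrary kernel. For fixed $H$ they found an optimal bandwidth which is asymptotically that of SRS and does not involve the ranking quality. Their simulations, with $H\in\{3,5,10\}$, indicate that the best set size grows with the sample size and the ranking quality.

We ask which estimator in their class is best when the set size, the bandwidth and the shape of the symmetric kernel are chosen together. We are not aware of earlier work on this question, or of an asymptotic formula for the best set size in JPS. Expansions for fixed $H$ cannot answer it, because the optimal $H$ diverges and the post strata may become narrower than the bandwidth. Table \ref{Table1} summarizes the answer in terms of the standard deviation $\sigma$ of the ranking error.

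\begin{table}[h]
\centering\small
\begin{tabular}{lllll}\hline
Ranking error & Set size & Kernel & Bandwidth & MSE\\\hline
$\sigma>0$ fixed & $n^{1/2}$ & uniform & $n^{-1/3}$ & $n^{-1}$\\
$n^{-1/3}\ll\sigma\ll1$ & $n^{1/2}/\sigma$ & uniform & $n^{-1/3}$ & $\sigma/n$\\
$\sigma\asymp n^{-1/3}$ & $n^{5/6}$ & mean exit time & $n^{-1/3}$ & $n^{-4/3}$\\
$n^{-1/2}\log n\ll\sigma\ll n^{-1/3}$ & $n^{1/2}/\sigma$ & Epanechnikov & $(\sigma^2/n)^{1/5}$ & $(\sigma^2/n)^{4/5}$\\
$\sigma=0$ & $n/\log n$ & Epanechnikov & $(\log n/n^2)^{1/5}$ & $(\log n/n^2)^{4/5}$\\\hline
\end{tabular}
\caption{Orders of magnitude at the optimum. Theorems \ref{fixed} and \ref{main} give the constants and cover all intermediate values of $\sigma$.}\label{Table1}
\end{table}

In Section \ref{Sec2}, we state the problem and study the random weights. In Section \ref{Sec3}, we obtain variance approximations that are uniform in the kernel. In Section \ref{Sec4}, we solve the resulting variational problem. Section \ref{Sec5} contains the main theorems, and Section \ref{Sec6} closes with a discussion.

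\section{The CDF Estimator and its Mean Square Error}\label{Sec2}
Let $\{(X_i,R_i),\,i=1,\ldots,n\}$ be a JPS sample with set size $H\ge2$ from a CDF $F$. Let $N_r$ be the size of the $r$th post stratum and $d_n$ the number of nonempty post strata. Put $W_r=\I(N_r>0)/d_n$ and $J_r=\I(N_r>0)/N_r$, with $0/0=0$. For a CDF $K$, the estimator of \citet{azizi} is
$$F_{n;jps}(t)=\sum_{r=1}^HW_rJ_r\sum_{i=1}^nK(t-X_i)\,\I(R_i=r).$$
The bandwidth is absorbed in $K$. The point mass at zero, denoted by $\ee$, gives the unsmoothed estimator.

We use the model of \citet{dell}, in which units are ranked by
$$Y=X+\sigma Z,$$
where $Z$ is standard normal and independent of $X$. If $\V(X)<\infty$, the correlation $\rho$ between $X$ and $Y$ satisfies $\sigma^2=\V(X)(1-\rho^2)/\rho^2$. We allow $\sigma=\sigma_n\ge0$ to depend on $n$, provided it stays bounded. The CDF and density of $Y$ are $G$ and $g$. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $\phi=\phi_1$.

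By translation we take $t=0$, and write $p=F(0)$ and $q=1-p$. We assume that $F$ has a density $f$ which is continuously differentiable near $0$, that $f_0=f(0)>0$ and $f_1=f'(0)\ne0$, and that
\begin{equation}\label{tail}
F(x)(1-F(x))\le C(1+|x|)f(x)\quad\text{for almost all }x.
\end{equation}
Condition \eqref{tail} holds for the normal, Student, Laplace and gamma distributions. Throughout, $c$ and $C$ are positive constants depending only on $F$ and on the bound for $\sigma$.

Fix any sequence $\delta_n\to0$ with $n^{1/3}\delta_n\to\infty$. Let $\cK_n$ be the set of \textsf{all} CDFs of symmetric distributions on $[-\delta_n,\delta_n]$, with or without a density. Our problem is to minimize
$$\MSE(H,K)=\E\left(F_{n;jps}(0)-F(0)\right)^2\quad\text{over } H\ge2,\ K\in\cK_n.$$

Let $\xi,\xi'$ be independent with CDF $K$, and let $\mu_2(K)=\E\xi^2$. Put
$$\psi(X)=K(-X)=\int\I(X\le x)\,dK(x),\qquad v=\V(\psi(X)),\qquad w_H=\E\,\V(\psi(X)\mid R).$$
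The exact mean and variance of the estimator \citep{dast,azizi} give
\begin{equation}\label{mse}
n\,\MSE(H,K)=nb^2+\alpha w_H+\beta(v-w_H),
\end{equation}
where
$$b=\E F(\xi)-F(0),\qquad \alpha=nH\,\E(W_1^2J_1),\qquad \beta=\frac n{H-1}\sum_{l=1}^{H-1}\left(\frac lH\right)^{n-1}.$$
We measure kernels in the unit $\ell=\left(f_0/(nf_1^2)\right)^{1/3}$, and write $\tilde K(x)=K(\ell x)$. By symmetry and Taylor's theorem, uniformly in $K\in\cK_n$,
\begin{equation}\label{bias}
nb^2=\left(\tfrac14+o(1)\right)f_0\ell\,\mu_2(\tilde K)^2,\qquad v=pq+O(\E|\xi|).
\end{equation}

Since $X$ and $R$ are independent given $Y$, we can write
$$w_H=A+D_H,\qquad A=\E\,\V(\psi(X)\mid Y),\qquad D_H=\E\,\V(m(Y)\mid R),$$
where $m(y)=\E(\psi(X)\mid Y=y)$. Thus $A$ is caused by ranking errors, and $D_H$ by the finite set size. Both $w_H$ and $D_H$ are nonincreasing in $H$. Indeed, deleting a comparison unit at random produces the rank in a set of size $H-1$, and this rank is independent of $X$ given $R$.

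\begin{lemma}\textbf{(The random weights)}\label{weights}
We have $\alpha\ge1$ and $\beta\ge\exp\{-n/(H-1)\}$. If $H\to\infty$ and $\lambda=n/H\to\infty$, then
$$\alpha-1\sim1/\lambda,\qquad \log\beta\sim-\lambda.$$
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $\alpha=n\E(d_n^{-2}\sum_rJ_r)\ge1$. Comparing the sum in $\beta$ with an integral gives $\beta\ge(1-1/H)^{n-1}\ge\exp\{-n/(H-1)\}$. The statement on $\log\beta$ follows from
$$\left(1-\frac1H\right)^{n-1}\le\frac{H-1}n\,\beta\le\sum_{j\ge1}e^{-j(n-1)/H}.$$

Next, $\alpha=\lambda\E\{(H/d_n)^2J_1\}$. If $d_n\ge H/2$, then $(H/d_n)^2-1\le6(1-d_n/H)$. Also $\E(1-d_n/H)\le e^{-\lambda}$ and $P(d_n<H/2)\le2^{H-n}$. Hence
$$0\le\alpha-\lambda\E J_1\le6\lambda e^{-\lambda}+\lambda H^22^{H-n}=o(1/\lambda).$$
The variable $x=N_1/\lambda-1$ has mean zero, variance $(1-1/H)/\lambda$, and $\E|x|^3=O(\lambda^{-3/2})$. Outside the event $x<-1/2$, whose probability is at most $e^{-\lambda/8}$, we have $\lambda J_1=1-x+x^2+O(|x|^3)$. Therefore $\lambda\E J_1=1+(1+o(1))/\lambda$.
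\end{proof}

\section{Some Uniform Asymptotic Results}\label{Sec3}
In this section, we approximate $w_H$, $A$ and $D_H$. The optimal kernel is not known in advance to be smooth, so the approximations must hold over all of $\cK_n$. For $s>0$, define
$$\gamma_s(x)=\E\left(\sqrt2\,sZ-|x|\right)_+,\qquad \cE_s(K)=\E\gamma_s(\xi-\xi'),\qquad \cB_s(K)=\E\phi_{\sqrt2s}(\xi-\xi'),$$
and let $\cE_0=0$. In the sense of distributions, $\gamma_s''$ equals $\phi_{\sqrt2s}$ minus a unit mass at zero. So $\int\gamma_s=s^2$ and, with $\hat K$ the characteristic function of $K$,
\begin{equation}\label{fourier}
\cE_s(K)=\frac1{2\pi}\int|\hat K(\omega)|^2\,\frac{1-e^{-s^2\omega^2}}{\omega^2}\,d\omega,\qquad
\cB_s(K)=\frac1{2\pi}\int|\hat K(\omega)|^2e^{-s^2\omega^2}d\omega.
\end{equation}
Thus $\cE_s$ is increasing and concave in $s^2$, with derivative $\cB_s$. Together with $\gamma_s\le2s^2\phi_{\sqrt2s}$, this gives
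\begin{equation}\label{elas}
\tfrac12\le s^2\cB_s(K)/\cE_s(K)\le1.
\end{equation}
Moreover, $\cB_s(K)$ is the squared $L^2$ norm of the density of $\xi+sZ$. Hence $c\le\cB_s(K)\le C/s$ for small $s$ and $K\in\cK_n$ with $n$ large.

Fix $\delta>0$ such that $c\le f\le C$ on $[-\delta,\delta]$. For $\sigma>0$, put $m_x(y)=P(X\le x\mid Y=y)$ and $\kappa_x=-m_x'$. Then $-m'=\kappa$, where $\kappa=\int\kappa_x\,dK(x)$.

\begin{lemma}\textbf{(The ranking model)}\label{model}
Let $\sigma>0$.
\begin{enumerate}
\item[(i)] On $[-\delta/2,\delta/2]$, we have $g\ge c$, and the density of $X$ given $Y=y$ is at most $C/\sigma$ for every $y\in\mathbb R$.
\item[(ii)] $G(y)(1-G(y))/g(y)\le C(1+|y|)$ for all $y$.
\item[(iii)] For $|x|\le\delta/8$,
$$0\le\kappa_x(y)\le\begin{cases}C\sigma^{-1}e^{-|y-x|/\sigma}&|y|\le\delta/2,\\ C\sigma^{-2}(1+|y|)e^{-c|y|/\sigma^2}&|y|>\delta/2.\end{cases}$$
\item[(iv)] If $\sigma\to0$ and $y\to0$, then $g(y)\to f_0$ and the law of $Z$ given $Y=y$ tends to $N(0,1)$. If also $(y-x)/\sigma\to z$, then $\sigma\kappa_x(y)\to\phi(z)$.
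\end{enumerate}
\end{lemma}
\begin{proof}
Let $|x|\le\delta/2$. On the interval of length $\min(\sigma,\delta/2)$ that starts at $x$ and points towards $y$, every $u$ satisfies $(y-u)^2\le(y-x)^2+\sigma^2$. Integrating $f(u)\phi_\sigma(y-u)$ over this interval gives
\begin{equation}\label{glow}
g(y)\ge c\sigma\phi_\sigma(y-x),
\end{equation}
which proves (i). Since $\E(e^{Z^2/2}\mid Y=y)=1/(\sqrt{2\pi}\sigma g(y))$, Jensen's inequality and \eqref{glow} with $x=0$ yield
\begin{equation}\label{jensen}
\E(\sigma^2Z^2\mid Y=y)\le y^2+C.
\end{equation}

For $y\ge0$, write $1-G(y)=\int(1-F(u))\phi_\sigma(y-u)\,du$. The part $u<0$ is at most $C\sigma\phi_\sigma(y)\le Cg(y)$. By \eqref{tail} and \eqref{jensen}, the part $u\ge0$ is at most $Cg(y)\E(1+|X|\mid Y=y)\le C(1+y)g(y)$. The case $y<0$ is symmetric, and (ii) follows.

Differentiating $m_x$ gives
\begin{equation}\label{cov}
0\le\sigma\kappa_x(y)=\mathrm{Cov}\left(\I\left(Z\ge\tfrac{y-x}\sigma\right),Z\,\Big|\,Y=y\right)\le\left\{m_x(y)(1-m_x(y))\,\E(Z^2\mid Y=y)\right\}^{1/2}.
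\end{equation}
For $|y|\le\delta/2$ we have $\E(e^{2|Z|}\mid Y=y)\le C$. This is because $g(y)\ge c$, $f$ is bounded on $[-\delta,\delta]$, and $e^{2|y-u|/\sigma}\phi_\sigma(y-u)\le C$ for $|u|>\delta$. The first bound in (iii) follows. For $y>\delta/2$,
$$m_x(y)\le\frac{\phi_\sigma(y-\delta/8)}{P(\delta/4\le X\le\delta/2)\,\phi_\sigma(y-\delta/4)}\le Ce^{-c|y|/\sigma^2},$$
and the last bound holds for $1-m_x(y)$ when $y<-\delta/2$. With \eqref{jensen}, this gives the second bound.

Finally, $g(y)\to f_0$ by continuity of $f$ at $0$. The conditional density $\phi(u)f(y-\sigma u)/g(y)$ of $Z$ then tends to $\phi(u)$. By Scheff\'e's lemma and the exponential moment bound, the covariance in \eqref{cov} tends to $\E\{Z\,\I(Z\ge z)\}=\phi(z)$.
\end{proof}

The next lemma turns pointwise limits into approximations that are uniform in the kernel.

\begin{lemma}\textbf{(Comparison)}\label{compare}
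Let $I_n$ be intervals, let $s=s(n)>0$, and let $\Lambda$ be continuous with $0<\Lambda(d)\le C(1+d)^{-2}$ for $d\ge0$. Suppose that $|\Lambda_n(x,x')|\le C(1+|x-x'|/s)^{-2}$ on $I_n^2$, and that $\Lambda_n(x,x')\to\Lambda(d)$ along all sequences in $I_n^2$ with $|x-x'|/s\to d$. Then
$$\E\Lambda_n(\xi,\xi')\sim\E\Lambda(|\xi-\xi'|/s),$$
uniformly over all distributions $K$ on $I_n$.
\end{lemma}
\begin{proof}
Let $\pi_i=P(is\le\xi<(i+1)s)$ and $Q=\sum_i\pi_i^2$. The probability that the cell indices of $\xi$ and $\xi'$ differ by $j$ is $\sum_i\pi_i\pi_{i+j}\le Q$. Let $\varepsilon_{nj}$ be the supremum of $|\Lambda_n(x,x')-\Lambda(|x-x'|/s)|$ over such pairs of points. Then $\varepsilon_{nj}\to0$ for each $j$ and $\varepsilon_{nj}\le C(1+|j|)^{-2}$. So the two expectations differ by at most $Q\sum_j\varepsilon_{nj}=o(Q)$, while the second is at least $Q\min_{[0,1]}\Lambda$.
\end{proof}

In the rest of this section, $(X,Y)$ and $(X',Y')$ are independent and identically distributed given $R$. They describe two units from the same post stratum, and $X,Y,R,Y',X'$ is a Markov chain. Put $U=G(Y)$ and $U'=G(Y')$. Given $U$, the variable $R-1$ is binomial $(H-1,U)$. Given $R$, the variable $U'$ is beta $(R,H+1-R)$. The fourth moments and central limit theorems of these laws show that
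\begin{equation}\label{clt}
\E\{(U'-U)^4\mid U\}\le CH^{-2},\qquad \sqrt H(U'-U)\xrightarrow{d}N(0,2u(1-u)),
\end{equation}
where the limit is as $H\to\infty$, conditionally on $U=u_H\to u\in(0,1)$.

\begin{theorem}\textbf{(Variance within post strata)}\label{within}
Let $\sigma\to0$ and $H\to\infty$, and put $\tau^2=pq/(Hf_0^2)$ and $s^2=\sigma^2+\tau^2$. Then, uniformly in $K\in\cK_n$,
$$w_H=(1+o(1))f_0\,\cE_s(K),\qquad A=(1+o(1))f_0\,\cE_\sigma(K).$$
\end{theorem}
\begin{proof}
We have $w_H=\E\Gamma(\xi,\xi')$, where $\Gamma$ is symmetric and, for $x\le x'$,
$$\Gamma(x,x')=\E\,\mathrm{Cov}\left(\I(X\le x),\I(X\le x')\mid R\right)=P(X\le x,\,X'>x').$$
Let $x$ and $x+3d$ lie in $[-\delta/2,\delta/2]$, with $d\ge0$. Then $\Gamma(x,x+3d)$ is at most
$$P(X\le x,\,Y>x+d)+P(Y\le x+d,\,Y'>x+2d)+P(Y'\le x+2d,\,X'>x+3d).$$
An interval of length $u$ with an endpoint in $[-\delta/2,\delta/2]$ has $F$-measure at most $Cu$. So, conditioning on the ranking error, the outer terms are at most $C\E(\sigma Z-d)_+$. Since $G(x+2d)-G(x+d)\ge cd$, conditioning on $U$ and using \eqref{clt} bounds the middle term by $\int_{cd}^\infty\min(1,CH^{-2}u^{-4})\,du$. Consequently,
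\begin{equation}\label{envelope}
\Gamma(x,x')\le Cs(1+|x-x'|/s)^{-3},\qquad |x|,|x'|\le\delta/2.
\end{equation}

Now condition on $X=x$, where $x\to0$, and write $X'-X=\sigma Z+(Y'-Y)-\sigma Z'$. By the Markov property, \eqref{clt} and Lemma \ref{model}(iv), the variables $Z$, $(Y'-Y)/\tau$ and $Z'$ converge jointly to independent centered normals with variances $1$, $2$ and $1$. When $\sigma=0$, only the middle variable is needed. Thus
\begin{equation}\label{step}
(X'-X)/s\xrightarrow{d}N(0,2)\quad\text{given }X=x\to0.
\end{equation}
If $x\to0$ and $(x'-x)/s\to d\ge0$, then for each $L>0$,
$$\frac{\Gamma(x,x')-\Gamma(x-Ls,x')}s=\int_0^Lf(x-su)P(X'>x'\mid X=x-su)\,du\to f_0\int_0^LP(\sqrt2Z>d+u)\,du.$$
Letting $L\to\infty$ and using \eqref{envelope}, we get $\Gamma(x,x')/s\to f_0\gamma_1(d)$. Lemma \ref{compare} proves the first claim. The second is obtained in the same way with $Y'=Y$ and $\tau=0$, and is trivial if $\sigma=0$.
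\end{proof}

If $\tau=o(\sigma)$, then $D_H=w_H-A$ is hidden in the error terms of Theorem \ref{within}. It is nevertheless $D_H$ that determines the optimal set size, so it needs its own approximation.

\begin{theorem}\textbf{(Effect of a finite set size)}\label{finite}
Let $n\to\infty$ and $H\to\infty$. The following hold uniformly in $K\in\cK_n$.
\begin{enumerate}
\item[(i)] If $\sigma>0$ is fixed, then $A\to A_0$ and $HD_H\to B_0$, where
$$A_0=\E\{m_0(Y)(1-m_0(Y))\}\in(0,pq),\qquad B_0=\int\frac{G(1-G)}g\,(m_0')^2\,dy\in(0,\infty).$$
\item[(ii)] If $\sigma\to0$ and $\sigma^2H\to\infty$, then $HD_H\sim pq\,\cB_\sigma(K)/f_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The Poincar\'e inequality for a beta $(a,a')$ variable $U$ states that $\V(h(U))\le\E\{U(1-U)h'(U)^2\}/(a+a')$; it expresses the spectral gap of the Jacobi operator \citep{bakry}. Averaging over $R$ and changing variables gives, for any bounded absolutely continuous $h$,
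\begin{equation}\label{poincare}
H\,\E\,\V(h(Y)\mid R)\le\int\frac{G(1-G)}g\,(h')^2\,dy.
\end{equation}
The square root of the left side is a seminorm in $h$.

(i) The function $m_0$ is nonconstant with values in $(0,1)$, so $0<A_0<pq$ and $B_0>0$. Also $A\to A_0$, because $\psi(X)\to\I(X\le0)$ in mean square. By Lemma \ref{model}(ii), (iii) and dominated convergence, $B_0<\infty$, and the right side of \eqref{poincare} tends to zero for $h=m-m_0$. It remains to treat $m_0$. Inequality \eqref{poincare} bounds $H\,\E\,\V(m_0(Y)\mid R)$ above by $B_0$. This quantity equals $\frac H2\E(m_0(Y')-m_0(Y))^2$, whose lower limit is at least $B_0$ by \eqref{clt}, the delta method and Fatou's lemma.

(ii) Let $I_n=[-\delta_n-\sqrt\sigma,\,\delta_n+\sqrt\sigma]$. Split $m$ into two functions, whose derivatives are the restrictions of $-\kappa$ to $I_n$ and to its complement. For the second function, the right side of \eqref{poincare} tends to zero by Lemma \ref{model}(ii), (iii). Since $\cB_\sigma(K)\ge c$, this function can be discarded.

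Let $D$ be the value of $\E\,\V(\,\cdot\mid R)$ for the first function. The proof of Theorem \ref{within} applies to $(Y,Y')$ in place of $(X,X')$, with $\tau$ in place of $s$. Lemma \ref{compare} needs neither symmetry nor unit mass, so
$$D\sim f_0\iint_{I_n^2}\gamma_\tau(y-y')\kappa(y)\kappa(y')\,dy\,dy'=\frac{f_0\tau^2}\sigma\,\E\Lambda_n(\xi,\xi').$$
Here, with $\kappa_x^\circ=\kappa_x\I_{I_n}$ and a variable $\zeta$ having the probability density $\gamma_1$,
$$\Lambda_n(x,x')=\E\int\sigma\kappa^\circ_x(x+\sigma z)\;\sigma\kappa^\circ_{x'}(x+\sigma z+\tau\zeta)\,dz.$$
We have $\tau/\sigma\to0$, and $\zeta$ has Gaussian tails. So Lemma \ref{model}(iii) gives $\Lambda_n(x,x')\le Ce^{-|x-x'|/(2\sigma)}$ for $|x|,|x'|\le\delta_n$. If $|x-x'|/\sigma\to d$, then Lemma \ref{model}(iv) and dominated convergence give $\Lambda_n(x,x')\to\phi_{\sqrt2}(d)$. By Lemma \ref{compare}, $D\sim f_0\tau^2\cB_\sigma(K)$, as required.
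\end{proof}

We also need the second order effect of a kernel that is narrow compared with $\sigma$. Put $\cG(K)=\frac12\E|\xi-\xi'|$, and note that $\E|\xi|\le2\cG(K)$ when $K$ is symmetric.

\begin{lemma}\textbf{(Narrow kernels)}\label{narrow}
Let $H\to\infty$, and let $\sigma>0$ be fixed or tend to zero. Uniformly in $K\in\cK_n$,
$$w_H(K)-w_H(\ee)=-(f_0+o(1))\,\cG(K)+O(\mu_2(K)/\sigma).$$
\end{lemma}
\begin{proof}
For $x\le x'$,
$$2\Gamma(x,x')=\Gamma(x,x)+\Gamma(x',x')-(F(x')-F(x))+P\left(X,X'\in(x,x']\right).$$
The last term is $O((x'-x)^2/\sigma)$ by Lemma \ref{model}(i). It is therefore enough to show that $\E\Gamma(\xi,\xi)=\Gamma(0,0)+o(\E|\xi|)$.

The derivative of $\Gamma(x,x)$ is $f(x)(1-2\pi(x))$, where $\pi(x)=P(X'\le x\mid X=x)$. The oscillation of $\pi$ on $[-\delta_n,\delta_n]$ tends to zero. If $\sigma\to0$, this follows from \eqref{step}. If $\sigma$ is fixed, then $|\pi(x)-\pi(0)|\le C|x|/\sigma$, by Lemma \ref{model}(i) and the total variation distance between $N(x,\sigma^2)$ and $N(0,\sigma^2)$. Hence $\Gamma(x,x)=\Gamma(0,0)+c_nx+o(|x|)$ uniformly, for some numbers $c_n$. The linear term vanishes on averaging, since $\E\xi=0$.
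\end{proof}

\section{The Optimal Kernel Function}\label{Sec4}
By \eqref{bias} and Theorem \ref{within},
\begin{equation}\label{reduce}
nb^2+w_H\sim f_0\ell\,\mathcal J_{s/\ell}(\tilde K),\qquad\text{where}\quad \mathcal J_\theta(K)=\tfrac14\mu_2(K)^2+\cE_\theta(K).
\end{equation}
We now minimize $\mathcal J_\theta$. Let $S_0=x,S_1,S_2,\ldots$ be a random walk with $N(0,2\theta^2)$ steps. In view of \eqref{step}, a step represents the difference between two units of the same post stratum, in units of $\ell$. The mean exit time from $[-a,a]$ is
$$T_a(x)=\E\min\{j\ge0:|S_j|>a\}=\sum_{j\ge0}P(|S_0|\le a,\ldots,|S_j|\le a).$$

\begin{theorem}\textbf{(Exit time kernel)}\label{exit}
For each $\theta\in(0,\infty)$, there is a unique $a>0$ with
$$\int_{-a}^ax^2T_a(x)\,dx=2,$$
and $a\le3^{1/3}$. The unique minimizer of $\mathcal J_\theta$ over all CDFs is the CDF $K_\theta$ with density $T_a/\int T_a$.
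\end{theorem}
\begin{proof}
The series for $T_a$ converges geometrically, uniformly for bounded $a$. So $\int x^2T_a$ is continuous and strictly increasing in $a$, and tends to zero as $a\to0$. It is at least $2a^3/3$, since $T_a\ge1$ on $[-a,a]$. This proves the first claim.

Let $k=T_a/\int T_a$ and $\mu=\mu_2(K_\theta)=2/\int T_a$. Conditioning on the first step of the walk gives
$$k-\phi_{\sqrt2\theta}*k=\mu/2\quad\text{on }[-a,a].$$
We use the usual first variation argument for equilibrium measures. The function $\Theta(x)=\mu x^2/2+2(\gamma_\theta*k)(x)$ is even, has an absolutely continuous derivative, and satisfies
$$\Theta''=\mu+2\phi_{\sqrt2\theta}*k-2k.$$
This is zero on $(-a,a)$ and positive outside $[-a,a]$. Thus $\Theta$ is constant on the support of $k$ and larger elsewhere. For any $K$ with $\mu_2(K)<\infty$, put $\nu=K-K_\theta$. Then
$$\mathcal J_\theta(K)-\mathcal J_\theta(K_\theta)=\int\Theta\,d\nu+\tfrac14(\mu_2(K)-\mu)^2+\iint\gamma_\theta(x-x')\,d\nu(x)\,d\nu(x').$$
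The first two terms are nonnegative. The third is positive unless $\nu=0$, because $\gamma_\theta$ has a positive Fourier transform.
\end{proof}

Define
$$M(\theta)=\mathcal J_\theta(K_\theta),\qquad \eta(\theta)=\theta^2\cB_\theta(K_\theta)/\cE_\theta(K_\theta)\in[\tfrac12,1],$$
and put $\eta(0)=1$ and $\eta(\infty)=1/2$. The function $M$ is increasing. As $\theta\to\infty$, the walk leaves the interval at its first step with probability tending to one. Hence $K_\theta$ tends to the uniform CDF on $[-3^{1/3},3^{1/3}]$, which we denote by $K_\infty$, and $M(\theta)\sim\theta/\sqrt\pi$. The other limit is the Epanechnikov CDF $K_E$, whose density $\frac34(1-x^2)_+$ is proportional to the mean exit time of Brownian motion. This is part of the next lemma.

\begin{lemma}\textbf{(Stability of the minimizer)}\label{stable}
Suppose that $\mathcal J_{\theta_n}(K_n)\sim M(\theta_n)$.
\begin{enumerate}
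\item[(i)] If $\theta_n\to\theta\in(0,\infty)$, then $K_n\xrightarrow{w}K_\theta$.
\item[(ii)] If $\theta_n\to0$ and $r_n=(15\theta_n^2)^{1/5}$, then $M(\theta_n)\sim r_n^4/20$ and $K_n(r_n\,\cdot)\xrightarrow{w}K_E$. Moreover,
$$\cE_s(K_n)=\frac{3s^2+o(\theta_n^2)}{5r_n}\ \text{ for }s=O(\theta_n),\qquad \cB_s(K_n)\sim\frac3{5r_n}\ \text{ for }s\sim\theta_n.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\gamma_{\theta_n}\to\gamma_\theta$ uniformly, $\mathcal J_\theta(K_n)\to M(\theta)$. The second moments are bounded and $\mathcal J_\theta$ is weakly lower semicontinuous, so the claim follows from the uniqueness of $K_\theta$.

(ii) Put $\bar K_n=K_n(r_n\,\cdot)$, $\varepsilon_n=\theta_n/r_n\to0$, and $Q_n(u)=\varepsilon_n^{-2}\cE_{\varepsilon_n\sqrt u}(\bar K_n)$. Then
$$r_n^{-4}\mathcal J_{\theta_n}(K_n)=\tfrac14\mu_2(\bar K_n)^2+\tfrac1{15}Q_n(1).$$
The functional $\frac14\mu_2^2+\frac1{15}\int k^2$ is strictly convex in the density $k$. Its first variation at $K_E$ is $\{x^2+(1-x^2)_+\}/10$, which is constant on $[-1,1]$ and larger outside. So $K_E$ is its unique minimizer, with $\mu_2=1/5$, $\int k^2=3/5$ and value $1/20$.

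Using a rescaled $K_E$ as a competitor and applying \eqref{fourier}, we get $M(\theta_n)\le r_n^4/20$. Hence $\bar K_n$ is tight. Along a weakly convergent subsequence, \eqref{fourier} and Fatou's lemma show that the limit has a density $k$ with $\int k^2\le\liminf Q_n(1)$. It follows that $\bar K_n\xrightarrow{w}K_E$, that $M(\theta_n)\sim r_n^4/20$, and that $Q_n(1)\to3/5$.

Fatou's lemma also gives $\liminf\{Q_n(u')-Q_n(u)\}\ge\frac35(u'-u)$ for $0\le u<u'$. By concavity, $Q_n(u)\le uQ_n(1)$ for $u\ge1$. Therefore $Q_n(u)\to3u/5$ for all $u\ge0$. As the $Q_n$ are increasing and concave, the convergence is locally uniform, and $Q_n'\to3/5$ locally uniformly on $(0,\infty)$. These are the last two claims.
\end{proof}

\section{The Optimal Set Size and Bandwidth}\label{Sec5}
In this section, $\sigma$ is either fixed and positive, or tends to zero. In the latter case we put $A_0=0$, so that $A\to A_0<pq$ uniformly on $\cK_n$ in both cases.

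A minimizer exists for large $n$. Indeed, $n\,\MSE(\lceil\sqrt n\rceil,\ee)\to A_0$, whereas Lemma \ref{weights} gives $n\,\MSE(H,K)\ge A+(v-A)/3$ for every $H>n$. For each $H\le n$, the MSE is weakly continuous on the compact set $\cK_n$. Let $(H_n^*,K_n^*)$ be any minimizer and $\MSE_n^*$ the minimum. We first optimize the set size for a given kernel.

\begin{lemma}\textbf{(Set size for a given kernel)}\label{size}
Let $K_n\in\cK_n$ and $A=A(K_n)$, let $B=B_n>0$ satisfy $B=o(n)$, and put
$$H_0=\min\left\{\sqrt{nB/A},\ \frac n{\log(n/B)}\right\}.$$
Suppose that $H_0\to\infty$, and that $D_H(K_n)\sim B/H$ whenever $H\asymp H_0$. Then any $H_n$ minimizing $\MSE(\cdot,K_n)$ satisfies $H_n\sim H_0$.
\end{lemma}
\begin{proof}
By \eqref{mse}, $H_n$ minimizes the sum of three nonnegative terms
$$\Psi(H)=(\alpha-1)A+\alpha D_H+\beta(v-w_H).$$
Put $\lambda_0=n/H_0\to\infty$ and $u=B/H_0\to0$. Passing to a subsequence, assume that
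$$\sqrt{nA/B}\big/\lambda_0\to a_1,\qquad \log(n/B)/\lambda_0\to a_2,\qquad H_0/H_n\to z^*\in[0,\infty].$$
Then $\max(a_1,a_2)=1$. If $H_0/H\to z\in(0,\infty)$, Lemma \ref{weights} gives
\begin{equation}\label{three}
\frac{(\alpha-1)A}u\to\frac{a_1^2}z,\qquad \frac{\alpha D_H}u\to z,\qquad \frac{\beta(v-w_H)}u=\exp\{\lambda_0(a_2-z+o(1))\}.
\end{equation}
Taking $z\downarrow1$ shows that $\limsup\Psi(H_n)/u\le1+a_1^2$. In particular $D_{H_n}\to0$, so $v-w_{H_n}$ is bounded away from zero. Hence $\beta\to0$ at $H_n$, which forces $n/H_n\to\infty$.

The monotonicity of $D_H$ excludes $z^*=\infty$. Suppose that $z^*=0$. By Lemma \ref{weights}, the first term of $\Psi(H_n)/u$ diverges if $a_1=1$, and the third diverges if $a_2=1$. So $0<z^*<\infty$, and \eqref{three} gives $z^*\ge a_2$ and $a_1^2/z^*+z^*\le1+a_1^2$. The latter means $a_1^2\le z^*\le1$. Therefore $z^*=1$.
\end{proof}

\begin{theorem}\textbf{(Fixed ranking quality)}\label{fixed}
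Let $\sigma>0$ be fixed, and let $A_0,B_0$ be as in Theorem \ref{finite}. Then
$$H_n^*\sim\sqrt{nB_0/A_0},\qquad K_n^*(\ell\,\cdot)\xrightarrow{w}K_\infty,\qquad n\,\MSE_n^*=A_0-\left(\frac{3^{1/3}}4+o(1)\right)f_0\ell.$$
The same formula gives the best set size for any prescribed sequence $K_n\in\cK_n$, even if $f_1=0$.
\end{theorem}
\begin{proof}
The claims about the set size follow from Theorem \ref{finite}(i) and Lemma \ref{size} with $B=B_0$, neither of which uses $f_1\ne0$. At $H=H_n^*$ we then have $\alpha\to1$ and $\beta\to0$. Since $\ell/\sigma\to0$, equations \eqref{mse}, \eqref{bias} and Lemma \ref{narrow} give, uniformly on $\cK_n$,
\begin{equation}\label{second}
\frac{n\{\MSE(H_n^*,K)-\MSE(H_n^*,\ee)\}}{f_0\ell}=\left(\tfrac14+o(1)\right)\mu_2(\tilde K)^2-(1+o(1))\cG(\tilde K)+o(\mu_2(\tilde K)).
\end{equation}
By the Cauchy--Schwarz inequality,
$$\cG(K)=\int_0^1(2u-1)K^{-1}(u)\,du\le\sqrt{\mu_2(K)/3},$$
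with equality only for $\ee$ and for centered uniform laws. So $\frac14\mu_2^2-\cG$ has the unique minimizer $K_\infty$, with value $-3^{1/3}/4$.

At $K_n^*$ the expression \eqref{second} is nonpositive, so $\mu_2(\tilde K_n^*)$ is bounded. On such a family $\cG$ is weakly continuous and $\mu_2$ is lower semicontinuous. Comparison with $K_\infty(\cdot/\ell)\in\cK_n$ shows that $\tilde K_n^*\xrightarrow{w}K_\infty$ and that \eqref{second} tends to $-3^{1/3}/4$ at $K_n^*$. Finally, $n\,\MSE(H_n^*,\ee)=A_0+O(n^{-1/2})$.
\end{proof}

We now come to the main result, in which the three choices interact.

\begin{theorem}\textbf{(Perfect and nearly perfect ranking)}\label{main}
Let $\sigma=\sigma_n\ge0$ tend to zero, with $\sigma/\ell\to\theta\in[0,\infty]$, and put
$$s_n^2=\sigma^2+\frac{3pq\log n}{5f_0^2\,n},\qquad h_n=(15s_n^2\ell^3)^{1/5}.$$
\begin{enumerate}
\item[(i)] $\MSE_n^*\sim(f_0\ell/n)\,M(s_n/\ell)$.
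\item[(ii)] If $\theta\in(0,\infty]$, then $K_n^*(\ell\,\cdot)\xrightarrow{w}K_\theta$. If $\theta=0$, then $K_n^*(h_n\,\cdot)\xrightarrow{w}K_E$.
\item[(iii)] With $1/0=\infty$,
$$H_n^*\sim\min\left\{\frac{\sqrt{\eta(\theta)\,pq\,n}}{f_0\,\sigma},\ \frac{5n}{3\log n}\right\}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\theta_n=s_n/\ell$, so that $\theta_n\to\theta$. Passing to subsequences, we may assume that either
$$\text{(a)}\ \ n\sigma^2/\log n\to\infty,\qquad\text{or}\qquad\text{(b)}\ \ \sigma^2=O(\log n/n).$$

\textsf{The minimum.} By Lemma \ref{stable}(ii) and the monotonicity of $M$, we have $\ell M(\theta_n)\ge cn^{-3/5}$. In case (b), $\ell M(\theta_n)=n^{-3/5+o(1)}$. Fix $\varepsilon>0$, and take $K=K_{\theta_n}(\cdot/\ell)\in\cK_n$ and $n/H\sim(1+\varepsilon)\frac35\log n$. Then $\alpha\to1$, $\beta=o(n^{-3/5})$, and $s^2\le(1+\varepsilon+o(1))s_n^2$. By \eqref{reduce} and the concavity of $\cE_s$ in $s^2$, letting $\varepsilon\downarrow0$ gives
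\begin{equation}\label{upper}
n\,\MSE_n^*\le(1+o(1))f_0\ell M(\theta_n).
\end{equation}

Conversely, we claim that $w_{H_n^*}(K_n^*)\ge(1-o(1))f_0\cE_{s_n}(K_n^*)$. In case (a) this follows from $w_H\ge A$, Theorem \ref{within} and $s_n\sim\sigma$. In case (b), \eqref{upper} forces $w_{H_n^*}\to0$ and then $\beta\le n^{-3/5+o(1)}$. The lower bound on $\beta$ in Lemma \ref{weights} gives $H_n^*\le(1+o(1))5n/(3\log n)$. The claim now follows from the monotonicity of $w_H$ and Theorem \ref{within}. Hence
$$n\,\MSE_n^*\ge(1-o(1))f_0\ell\,\mathcal J_{\theta_n}(\tilde K_n^*)\ge(1-o(1))f_0\ell M(\theta_n).$$
This proves (i), and shows that $\mathcal J_{\theta_n}(\tilde K_n^*)\sim M(\theta_n)$. Lemma \ref{stable} then gives (ii) for $\theta<\infty$. For $\theta=0$ it also gives
\begin{equation}\label{linear}
\cE_s(K_n^*)=\frac{3s^2+o(s_n^2)}{5h_n}\ \text{ for }s=O(s_n),\qquad \cB_s(K_n^*)\sim\frac3{5h_n}\ \text{ for }s\sim s_n.
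\end{equation}

\textsf{The set size in case (a).} Take $B=pq\,\cB_\sigma(K_n^*)/f_0$. Then $c\le B\le C\sqrt n$, so $\log(n/B)\asymp\log n$. By Theorem \ref{within} and \eqref{elas},
$$\sqrt{nB/A}\sim\frac{\sqrt{\eta_n\,pq\,n}}{f_0\sigma},\qquad \eta_n=\frac{\sigma^2\cB_\sigma(K_n^*)}{\cE_\sigma(K_n^*)}\in[\tfrac12,1].$$
Thus $H_0\asymp\min(\sqrt n/\sigma,\,n/\log n)$ and $\sigma^2H_0\to\infty$. Theorem \ref{finite}(ii) verifies the hypothesis of Lemma \ref{size}, so $H_n^*\sim H_0$.

If $\theta=\infty$, we now have $H_n^*\to\infty$, $\alpha\to1$, $\beta\to0$ and $\ell/\sigma\to0$. So \eqref{second} holds, and the argument following it gives $\tilde K_n^*\xrightarrow{w}K_\infty$. This completes (ii).

Next, $\eta_n\to\eta(\theta)$. For $0<\theta<\infty$ this follows from (ii), and for $\theta=0$ from \eqref{linear}. For $\theta=\infty$ it holds because $(\xi-\xi')/\sigma\to0$ in probability and $\gamma_1(0)=2\phi_{\sqrt2}(0)$.

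It remains to compare $H_0$ with the minimum in (iii). If $\sigma\ge n^{-1/2}\log^2n$, both are eventually given by their first terms. Otherwise $h_n=n^{-2/5+o(1)}$, and \eqref{linear} gives $\log(n/B)\sim\frac35\log n$. This proves (iii) in case (a).

\textsf{The set size in case (b).} Here $\theta=0$ and $h_n=n^{-2/5+o(1)}$. Take $B=3pq/(5f_0h_n)$. By Theorem \ref{within} and \eqref{linear}, $A=O(s_n^2/h_n)$, so $nA/B=O(\log n)$ and $H_0\sim5n/(3\log n)$. For $H\asymp H_0$ we have $\tau\asymp s_n$, and the same two results give
$$D_H=w_H-A=\frac{3f_0\tau^2+o(s_n^2)}{5h_n}\sim\frac BH.$$
By Lemma \ref{size}, $H_n^*\sim5n/(3\log n)$. This agrees with (iii), since $\sqrt n/\sigma\gg n/\log n$.
\end{proof}

For fixed $H$, \citet{azizi} obtained the bandwidth $h_{jps}=\alpha^{1/3}h_{srs}$, where $h_{srs}\asymp\ell$ is the optimal SRS bandwidth. We compare it with the joint optimum and with the unsmoothed estimator.

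\begin{corollary}\textbf{(Three rates under perfect ranking)}\label{perfect}
Let $\sigma=0$.
\begin{enumerate}
\item[(i)] The joint optimum has an asymptotically Epanechnikov kernel with bandwidth $h_n$, and
$$H_n^*\sim\frac{5n}{3\log n},\qquad h_n=\left(\frac{9pq\log n}{f_0f_1^2\,n^2}\right)^{1/5},\qquad \MSE_n^*\sim\frac{f_1^2h_n^4}{20}.$$
\item[(ii)] For the unsmoothed estimator, the best set size is asymptotic to $2n/\log n$, and its MSE is asymptotic to $n^{-3/2}\sqrt{pq\log n/(2\pi)}$.
\item[(iii)] For any fixed symmetric kernel density with bounded support, used with the bandwidth $h_{jps}$, we have $\liminf n^{4/3}\inf_H\MSE>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{main} and Lemma \ref{stable}(ii).

For (ii), Theorem \ref{within} gives $w_H(\ee)\sim\sqrt{pq/(\pi H)}$. Taking $n/H\sim(\frac12+\varepsilon)\log n$ and letting $\varepsilon\downarrow0$ proves the upper bound on the MSE. At the best $H$ we therefore have $\beta\le n^{-1/2+o(1)}$, so $H\le(2+o(1))n/\log n$. The upper bound, the formula for $w_H$ and its monotonicity give the reverse inequality and the value of the minimum.

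For (iii), note that $1\le\alpha\le n\E(1/d_n)$. We have $\alpha\to1$ for fixed $H$ \citep{dast}, and $\E(1/d_n)\to0$ when $n,H\to\infty$. So $\sup_H\alpha=o(n)$, and $h_{srs}\le h_{jps}\to0$ uniformly in $H$. By \eqref{bias}, with a suitable $\delta_n$, the squared bias is at least a constant times $n^{-4/3}$.
\end{proof}

\begin{remark}
At the optimum in Corollary \ref{perfect}(i), the expected number of empty post strata is $H(1-1/H)^n=n^{2/5+o(1)}$. So the best design does not avoid empty strata. Its set size is $5/3$ times the threshold $n/\log n$ at which they begin to appear.
\end{remark}

\begin{remark}
The minimum in Corollary \ref{perfect}(i) is a lower bound for every ranker who orders the $H$ units without knowing which one is measured. Indeed, \citet[Lemma 2 and Remark 5]{dast} show that sorting a random vector cannot decrease the sum of squared deviations of its coordinate means, and that $\beta<1$ for $n\ge3$. Since $\psi$ is monotone, perfect ranking minimizes $w_H$. Since $\alpha>\beta$, it also minimizes \eqref{mse}.
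\end{remark}

\begin{remark}
At the median of a normal population, with $r=\rho/\sqrt{1-\rho^2}$ and $\Phi$ the standard normal CDF,
$$A_0=\frac{\arccos(\rho^2)}{2\pi},\qquad B_0=r^2\int\frac{\Phi(z)(1-\Phi(z))}{\phi(z)}\,\phi(rz)^2\,dz.$$
For $\rho=0.5,\,0.75,\,0.9$, the constant $\sqrt{B_0/A_0}$ is approximately $0.65,\,1.1,\,1.9$. The last statement of Theorem \ref{fixed} thus suggests set sizes near $5,\,8,\,13$ for $n=50$, and above $10$ in all three cases for $n=300$. This is in qualitative agreement with the simulations of \citet{azizi}. For $n=50$, they found that efficiency increases up to $H=10$ when $\rho=0.9$, does not do so when $\rho=0.75$, and is lowest at $H=10$ when $\rho=0.5$. For $n=300$, it increases in all three cases.
\end{remark}

\section{Discussion}\label{Sec6}
We determined the asymptotically best set size, bandwidth and symmetric kernel for the JPS estimator of a CDF. Two comparisons govern the answer. The first is between the two costs of a large set. Uneven strata limit the set size to order $\sqrt n/\sigma$, and empty strata limit it to order $n/\log n$. The second is between the width of a post stratum and $n^{-1/3}$. If the strata are much wider, smoothing acts as it does in SRS. If they are much narrower, the variance takes the form familiar from kernel regression, and smoothing improves the rate. The exit time kernels connect these two situations. In terms of the correlation, the kernel changes shape when $1-\rho\asymp n^{-2/3}$, and the set size reaches its ceiling when $1-\rho\asymp\log^2n/n$.

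The results are asymptotic and pointwise, and they treat ranking as free. Like the classical bandwidth formulas, they involve unknown population quantities, and we have not analyzed the effect of estimating these. They also concern the standard weights $W_r$. The weights of \citet{frey} and the isotonized estimators of \citet{wang} may favor other set sizes. Since the results of Section \ref{Sec3} do not involve the weights, they could serve as a starting point for those estimators. Points with $f'(t)=0$ and integrated losses are further cases to be studied.

\begin{thebibliography}{99}
\bibitem[Azizi Kouhanestani et al.(2024)]{azizi} Azizi Kouhanestani, M., Zamanzade, E. and Goli, S. (2024). Statistical inference on the cumulative distribution function using judgment post stratification. arXiv:2405.01072.
\bibitem[Azzalini(1981)]{azzalini} Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. \emph{Biometrika} 68, 326--328.
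\bibitem[Bakry et al.(2014)]{bakry} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Dastbaravarde et al.(2016)]{dast} Dastbaravarde, A., Arghami, N. R. and Sarmad, M. (2016). Some theoretical results concerning non parametric estimation by using a judgment poststratification sample. \emph{Communications in Statistics -- Theory and Methods} 45. Numbering as in arXiv:1211.4040.
\bibitem[Dell and Clutter(1972)]{dell} Dell, T. R. and Clutter, J. L. (1972). Ranked set sampling theory with order statistics background. \emph{Biometrics} 28, 545--555.
\bibitem[D\"umbgen and Zamanzade(2020)]{dumbgen} D\"umbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. \emph{Annals of the Institute of Statistical Mathematics} 72, 157--185.
\bibitem[Eftekharian and Razmkhah(2017)]{eftekharian} Eftekharian, A. and Razmkhah, M. (2017). On estimating the distribution function and odds using ranked set sampling. \emph{Statistics \& Probability Letters} 122, 1--10.
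\bibitem[Epanechnikov(1969)]{epan} Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. \emph{Theory of Probability and its Applications} 14, 153--158.
\bibitem[Frey and Feeman(2012)]{frey} Frey, J. and Feeman, T. G. (2012). An improved mean estimator for judgment post-stratification. \emph{Computational Statistics \& Data Analysis} 56, 418--426.
\bibitem[Gulati(2004)]{gulati} Gulati, S. (2004). Smooth non-parametric estimation of the distribution function from balanced ranked set samples. \emph{Environmetrics} 15, 529--539.
\bibitem[Jones(1990)]{jones} Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. \emph{Statistics \& Probability Letters} 9, 129--132.
\bibitem[MacEachern et al.(2004)]{maceachern} MacEachern, S. N., Stasny, E. A. and Wolfe, D. A. (2004). Judgement post-stratification with imprecise rankings. \emph{Biometrics} 60, 207--215.
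\bibitem[McIntyre(1952)]{mcintyre} McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. \emph{Australian Journal of Agricultural Research} 3, 385--390.
\bibitem[Nahhas et al.(2002)]{nahhas} Nahhas, R. W., Wolfe, D. A. and Chen, H. (2002). Ranked set sampling: cost and optimal set size. \emph{Biometrics} 58, 964--971.
\bibitem[Swanepoel(1988)]{swanepoel} Swanepoel, J. W. H. (1988). Mean integrated squared error properties and optimal kernels when estimating a distribution function. \emph{Communications in Statistics -- Theory and Methods} 17, 3785--3799.
\bibitem[Takahasi and Wakimoto(1968)]{takahasi} Takahasi, K. and Wakimoto, K. (1968). On unbiased estimates of the population mean based on the sample stratified by means of ordering. \emph{Annals of the Institute of Statistical Mathematics} 20, 1--31.
\bibitem[Wang et al.(2012)]{wang} Wang, X., Wang, K. and Lim, J. (2012). Isotonized CDF estimation from judgment poststratification data with empty strata. \emph{Biometrics} 68, 194--202.
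\end{thebibliography}
\end{document}
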